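\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title[Variational Solution Operators]{Variational Solution Operators for Elliptic Equations with $L^2$ Skew-Symmetric Coefficients in Dimension $N\ge3$.\\ Maximum Principle and Transport Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Dirichlet problem for $-\dv(A\nabla y)=f$ in a bounded Lipschitz domain of $\R^N$, $N\ge3$. The symmetric part of $A$ is bounded and uniformly elliptic, and the skew-symmetric part is only square integrable. Weak solutions need not be unique. Each $L^2$-approximation of the skew-symmetric part by bounded matrices selects, along a subsequence, a linear solution operator. We determine all operators that arise in this way: they are the bounded operators which, together with their adjoints, obey the maximum principle with Dirichlet data. If $A$ is bounded near the boundary, a bounded linear selection of weak solutions arises if and only if it obeys this principle itself. When the singular set is an interior compact set of zero capacity that carries a finite flux, these operators are in bijection with the transport plans between what flows into and what flows out of each singular point. For a single such point we obtain a necessary and sufficient condition for the uniqueness of variational solutions.
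\end{abstract}

\maketitle

This paper is devoted to the boundary value problem
\begin{equation}\label{bvp}
\left\{
\begin{array}{c}
-\dv\big(S\nabla y+K\nabla y\big)=f\quad\text{in }\Omega,\\
y=0\quad\text{on }\partial\Omega,
\end{array}
\right.
\end{equation}
where $\Omega\subset\R^N$, $N\ge3$, $f\in H^{-1}(\Omega)$, the matrix $S$ is symmetric, bounded and uniformly elliptic, and $K\in L^2$ is skew-symmetric. It describes steady diffusion in an incompressible flow with stream matrix $K$ \cite{FP,Zh97}. It is also the state equation of the optimal control problem in coefficients studied by Horsin and Kogut \cite{HK} and by Horsin, Kogut and Wilk \cite{HKW}.

Zhikov \cite{Zh04} showed that \eqref{bvp} can have many weak solutions. Those obtained by replacing $K$ with bounded matrices $K_n\to K$ and passing to the limit are called \emph{variational}, or approximation, solutions. The papers \cite{HK,HKW} are built on the distinction between these solutions and the others. A necessary condition for being variational is known, namely the energy inequality. Sufficient conditions for uniqueness are known too, such as the exponential integrability of $K$ \cite{Zh04,Su} and, for the equation written with a drift, the conditions of \cite{Zh04,CO,KV}. In particular, Zhikov observed that the variational solution is unique if the homogeneous problem has no nonzero bounded solution. These results identify situations in which there is only one limit. They do not say what the limits are when there are several.

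An approximation of $K$ is chosen once and then serves for all right-hand sides; the computations in \cite{HKW}, for instance, use up to $48$ of them at a time. What an approximation selects is therefore a linear operator $f\mapsto y$. Our aim is to find all these \emph{variational operators}.

In Section~\ref{S3} we treat finitely many right-hand sides. We show that $m$ weak solutions are attained by one and the same sequence $K_n$ exactly when they satisfy a family of inequalities indexed by convex functions of $m$ variables (Theorem~\ref{Tfam}).

Section~\ref{S4} contains the first main result, Theorem~\ref{Tmp}. For every $K\in L^2$, a bounded operator is variational if and only if it and its adjoint obey the maximum principle with Dirichlet data. If $K$ is bounded near $\partial\Omega$, as are the matrices of $\mathfrak F$-type in \cite{HKW}, then a bounded linear selection of weak solutions is variational if and only if it obeys this principle itself. No energy condition is assumed.

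In Section~\ref{S5} we prove the second main result, Theorem~\ref{Tplan}. Suppose that $K$ is singular only on an interior compact set $Z$ of zero capacity which carries a finite flux. Bounded solutions then have two traces on an ideal boundary over $Z$, a trace $y_+$ where the flow enters $Z$ and a trace $y_-$ where it leaves. The hidden singular energy of \cite{HKW} equals $\frac12\|y_+\|^2-\frac12\|y_-\|^2$. The variational operators correspond bijectively to the conditions $y_-=Py_+$, where $P$ is a transport plan between inflow and outflow over the same point of $Z$. If $Z$ is one point, it follows that variational solutions are non-unique exactly when the homogeneous problem and its adjoint both have nonzero bounded solutions. In Section~\ref{S6} we compute all variational operators of Zhikov's example.

Several tools are borrowed. The functional in our minimax argument is a form of Fitzpatrick's function \cite{Fi}, and it is used together with Minty's change of variables \cite{Mi}. Shear layers produce diffusion by Taylor's mechanism \cite{Tay}. Thin fibres of small capacity were used by Camar-Eddine and Seppecher \cite{CS} to find the closure of symmetric diffusion functionals. There the coefficients are unconstrained, whereas here they must converge strongly to a given matrix. The oscillating test functions of Section~\ref{S4} are those of Nash \cite{Na} and of the domination principle for energy measures \cite{Mo}. Ideal exit and entrance boundaries go back to Feller \cite{Fe}, and we identify the boundary condition as in \cite{BLN}.

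The case $N=2$ is not covered by our arguments.

\section{Notation and Preliminaries}\label{S1}

Throughout, $N\ge3$ and $\Omega\subset\R^N$ is a bounded connected Lipschitz domain. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\|y\|=\|\nabla y\|_2$ for that of $H^1_0=H^1_0(\Omega)$. Matrices carry the Frobenius product $M:E$ and the associated norm. We fix $A=S+K$, where $S$ is measurable and symmetric, $\alpha I\le S\le\beta I$ with $\alpha>0$, and $K\in L^2$ is skew-symmetric. We set
\[
a(y,\varphi)=\int_\Omega S\nabla y\cdot\nabla\varphi\,dx,\qquad a(y)=a(y,y),\qquad L_My=-\dv(M\nabla y).
\]
Note that $L_A\theta\in H^{-1}$ for $\theta\in C^\infty(\overline\Omega)$. Operators act on vector functions componentwise. Expressions such as $A\nabla y\cdot\nabla\varphi$ are then summed over the components before they are integrated.

If $M$ is bounded and its symmetric part is at least $\alpha I$, then $G_M:H^{-1}\to H^1_0$ denotes the inverse of $L_M$. Its norm is at most $1/\alpha$. The adjoint of a bounded operator $G:H^{-1}\to H^1_0$ is defined by $\langle g,G^*f\rangle=\langle f,Gg\rangle$, so that $G_M^*=G_{M^t}$. We write $G_n\rightharpoonup G$ if $G_nf\rightharpoonup Gf$ in $H^1_0$ for all $f$. On the operators of norm at most $1/\alpha$ this convergence is metrizable and compact, and it passes to adjoints.

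We use two classical results. The first is Stampacchia's estimate \cite{KS}: if $f\in L^\infty$ and
\begin{equation}\label{stamp}
(u-c)^+\in H^1_0,\qquad \alpha\|(u-c)^+\|^2\le\int_\Omega f(u-c)^+dx\qquad\forall\,c\ge c_0,
\end{equation}
then $u\le c_0+C(\alpha,\Omega)\|f\|_\infty$. The second is the minimax theorem.

\begin{theorem}[\cite{Fan}]\label{Tfan}
Let $\mathcal M$ be a convex set and $\mathcal B$ a weakly compact convex subset of a Hilbert space. Let $h:\mathcal M\times\mathcal B\to\R$ be affine in the first variable, and concave and continuous in the second. Then $\max_{\mathcal B}\inf_{\mathcal M}h=\inf_{\mathcal M}\max_{\mathcal B}h$.
\end{theorem}

The next statement exchanges additional diffusion for a skew-symmetric field of controlled size.

\begin{proposition}\label{Plam}
Let $B$ be a bounded skew-symmetric field, and let $D$ be a measurable field of nonnegative symmetric matrices with finitely many values. Then there are skew-symmetric fields $B_n$ with $|B_n|^2\le4\beta\tr D$ a.e.\ such that $G_{S+B+B_n}\rightharpoonup G_{S+B+D}$.
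\end{proposition}

\begin{proof}
We first recall a lamination formula (see \cite{Tar}). Let $\nu$ be a unit vector and $s_\e=\operatorname{sign}\sin(x\cdot\nu/\e)$. Then
\begin{equation}\label{lam}
G_{M+s_\e C}\rightharpoonup G_{M'},\qquad M'=M-\frac{C\nu\otimes C^t\nu}{M\nu\cdot\nu},
\end{equation}
whenever $M\pm C$ and $M'$ are bounded with symmetric parts at least $\alpha I$. Indeed, let $u_\e=G_{M+s_\e C}\,g\rightharpoonup u$ and $s_\e\nabla u_\e\rightharpoonup q$ along a subsequence. For $\tau\perp\nu$ we have $s_\e\partial_\tau u_\e=\partial_\tau(s_\e u_\e)\to0$ in distributions, so $q=q_0\nu$. Test the equation with $\psi\Sigma_\e$, where $\psi\in C_0^\infty(\Omega)$, $\nabla\Sigma_\e=s_\e\nu$ and $\Sigma_\e\to0$ uniformly. This gives $q_0M\nu\cdot\nu+C\nabla u\cdot\nu=0$. The fluxes therefore converge weakly to $M\nabla u+q_0C\nu=M'\nabla u$.

We now remove the values of $D$ one at a time, using \eqref{lam} repeatedly and a diagonal argument. Let $D$ equal the constant matrix $D_0$ on a set $U$.

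Suppose first that $D_0\nu=0$ for some unit vector $\nu$. Write $D_0=\sum_lc_l\otimes c_l$ with $c_l$ orthogonal to each other and to $\nu$. By \eqref{lam}, the terms $1_Uc_l\otimes c_l$ can be replaced successively by the fields
\[
s_{\e_l}1_U(S\nu\cdot\nu)^{1/2}(c_l\otimes\nu-\nu\otimes c_l),
\]
since at each stage $M\nu\cdot\nu=S\nu\cdot\nu$ on $U$. The squared norm of their sum is at most $2\beta\tr D_0$.

In general, write $D_0=\sum_ld_le_l\otimes e_l$ in an orthonormal basis. Apply \eqref{lam} with $\nu=e_3$ and $C=1_U(d_1e_1\otimes e_1-d_2e_2\otimes e_2)$. Here $M'=M$. Thus $D_0$ can be replaced by the two matrices $D_0\pm C$ on complementary parts of $U$. They are nonnegative and singular, with trace at most $2\tr D_0$, so the first case applies.
\end{proof}

\section{Setting of the Problem}\label{S2}

A \emph{weak solution} of \eqref{bvp} is a function $y\in H^1_0$ with $L_Ay=f$ in the sense of distributions. In the notation of \cite{HKW}, its hidden energy is $[y,y]_A=\langle f,y\rangle-a(y)$.

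\begin{definition}\label{Dvar}
An \emph{approximation} of $K$ is a sequence of bounded skew-symmetric fields $K_n\to K$ in $L^2$. Given $f\in H^{-1}(\Omega;\R^m)$, a family $y\in H^1_0(\Omega;\R^m)$ is \emph{variational} if $G_{S+K_n}f\rightharpoonup y$ for some approximation. For $m=1$ we speak of a variational solution. An operator $G$ is \emph{variational} if $G_{S+K_n}\rightharpoonup G$ for some approximation.
\end{definition}

\begin{remark}\label{Rdiag}
One may always take $K_n\in C_0^\infty$, because bounded a.e.\ convergence of the coefficients implies convergence of the operators. By compactness, every variational solution is a value of a variational operator. Finally, a bounded linear operator $G$ is variational as soon as the family $Gf$ is variational for all $m$ and all $f\in L^\infty(\Omega;\R^m)$. To see this, take bounded functions $f^1,f^2,\dots$ dense in $H^{-1}$, and choose $K_n$ with $\|K_n-K\|_2\le1/n$ and $\|G_{S+K_n}f^i-Gf^i\|_2\le1/n$ for $i\le n$.
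\end{remark}

Fix $f\in H^{-1}(\Omega;\R^m)$. For $y,\varphi\in H^1_0(\Omega;\R^m)$, let $\omega(y,\varphi)$ be the skew-symmetric part of $\sum_i\nabla\varphi^i\otimes\nabla y^i$. Then $K\nabla y\cdot\nabla\varphi=K:\omega(y,\varphi)$. If $\omega(y,\varphi)\in L^2$, we can define
\[
\D(y,\varphi)=\langle f,\varphi\rangle-\int_\Omega A\nabla y\cdot\nabla\varphi\,dx .
\]
We will often use the following continuity property.
\begin{enumerate}
\item[(C)] If $y_k\to y$ strongly and $\varphi_k\rightharpoonup\varphi$ weakly in $H^1_0$, and $\|\omega(y_k,\varphi_k)\|_2\le c$, then $\|\omega(y,\varphi)\|_2\le c$ and $\D(y_k,\varphi_k)\to\D(y,\varphi)$.
\end{enumerate}
Indeed, $\omega(y_k,\varphi_k)$ converges to $\omega(y,\varphi)$ in distributions, hence weakly in $L^2$.

A \emph{multiplier} is a smooth map $F:\overline\Omega\times\R^m\to\R^m$ with bounded first derivatives such that $F(x,0)=0$ and each $F(x,\cdot)$ is the gradient of a convex function. Since $\partial_\xi F$ is symmetric, only the derivatives in $x$ contribute to $\omega(y,F(\cdot,y))$, and
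\begin{equation}\label{om}
|\omega(y,F(\cdot,y))|\le\sup|\nabla_xF|\;|\nabla y|.
\end{equation}

\begin{definition}\label{Ddiss}
A family $y\in H^1_0(\Omega;\R^m)$ of weak solutions of $L_Ay=f$ is \emph{dissipative} if $\D(y,F(\cdot,y))\ge0$ for every multiplier $F$.
\end{definition}

These are vector analogues of the entropy inequalities for conservation laws. Let $\mathcal C_m$ be the set of smooth convex functions $\Phi$ on $\R^m$ with bounded Hessian, $\Phi(0)=0$ and $\nabla\Phi(0)=0$. For bounded $y$ and $\zeta\in C^\infty(\overline\Omega)$ we have
\begin{equation}\label{prod}
\D(y,\zeta\nabla\Phi(y))=\langle f,\zeta\nabla\Phi(y)\rangle-\int_\Omega A\nabla[\Phi(y)]\cdot\nabla\zeta\,dx-\int_\Omega\zeta q_\Phi\,dx,
\end{equation}
where $q_\Phi=\sum_{i,j}\partial_{ij}\Phi(y)\,S\nabla y^i\cdot\nabla y^j\ge0$.

\begin{proposition}\label{Pred}
Let $y$ be a family of weak solutions.
\begin{enumerate}
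\item[(a)] Let $F$ be Lipschitz on $\Omega\times\R^m$, let each $F(x,\cdot)$ be the gradient of a convex function, and let $F(\cdot,y)\in H^1_0$. If $y$ is dissipative, then $\D(y,F(\cdot,y))\ge0$.
\item[(b)] If $y$ is bounded and \eqref{prod} is nonnegative for all $\Phi\in\mathcal C_m$ and $0\le\zeta\in C^\infty(\overline\Omega)$, then $y$ is dissipative.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $F$ be as in (a), and put $F_0=F(\cdot,0)$. Take a smooth finite partition of unity $\{\zeta_l\}$ on $\overline\Omega$ with bounded overlap, such that $|\nabla\zeta_l|\le Ck$ and $\zeta_l$ is supported within distance $1/k$ of a point $x_l\in\Omega$. Let $\widetilde F$ be the mollification of $F$ in $\xi$ at scale $1/k$, and set
\[
F_k(x,\xi)=\sum_l\zeta_l(x)\big(\widetilde F(x_l,\xi)-\widetilde F(x_l,0)\big).
\]
These are multipliers, and $F_k\to F-F_0$ uniformly. Their derivatives are bounded uniformly in $k$, because $\sum_l\nabla\zeta_l=0$ and $F$ is Lipschitz. Hence $F_k(\cdot,y)\rightharpoonup F(\cdot,y)-F_0$ in $H^1_0$. In particular, the Lipschitz function $F_0$ vanishes on $\partial\Omega$. Since $A\nabla y\in L^1$, it is an admissible test function, and $\D(y,F_0)=0$. By \eqref{om} and (C), we obtain $\D(y,F_k(\cdot,y))\to\D(y,F(\cdot,y))$.

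This proves (a). It also proves (b), since each $F_k$ is a finite sum of products $\zeta\nabla\Phi$.
\end{proof}

\section{On Simultaneous Approximation of Finitely Many Solutions}\label{S3}

We will argue by duality. The dual variables satisfy only pointwise differential constraints, and we have to show that they have the form $F(\cdot,y)$. This is done in two propositions, by modifying the target $y$ on sets of small capacity.

Fix $c>0$. For $v\in C_0^\infty(\Omega;\R^m)$, consider the Lipschitz functions $\varphi\in H^1_0(\Omega;\R^m)$ with $\|\varphi\|\le c$ and $\|\omega(v,\varphi)\|_2\le c$, and put $w=2\varphi-v$. We write $\varphi\in\Z(v)$ if
\begin{equation}\label{loc}
|\partial_ew|^2\le|\partial_ev|^2+c^2\quad\text{a.e., for all unit vectors }e,
\end{equation}
and $\varphi\in\Z^\sharp(v)$ if
\begin{equation}\label{two}
|w(p)-w(q)|^2\le|v(p)-v(q)|^2+c^2|p-q|^2\quad\text{for all segments }[p,q]\subset\Omega.
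\end{equation}

\begin{proposition}\label{Pwire}
For each $v\in C_0^\infty(\Omega;\R^m)$ there are $v_j\in C_0^\infty(\Omega;\R^m)$, with $v_j\to v$ in $H^1_0$, such that every weak cluster point of every sequence $\varphi_j\in\Z(v_j)$ belongs to $\Z^\sharp(v)$.
\end{proposition}

\begin{proof}
Since $N\ge3$, there is a dense sequence $p_1,p_2,\dots$ in $\Omega$ in which any four points are affinely independent. Fix $j$, and consider the segments $[p,q]\subset\Omega$ with endpoints among $p_1,\dots,p_j$. Two of them can meet only at a common endpoint. For each segment choose $d\in C_0^\infty((0,1);\R^m)$ such that the curve $\gamma(t)=v(p+t(q-p))+d(t)$ satisfies
\[
\int_0^1\big|\gamma'(t)-(v(q)-v(p))\big|\,dt\le1/j .
\]
This is possible because $C_0^\infty$ is dense in $W^{1,1}_0$. Write $x=p+t(q-p)+x'$ with $x'\perp q-p$, and add to $v$ the function $d(t)\chi(x')$, where $\chi\in C_0^\infty(\R^{N-1})$ and $\chi(0)=1$. Let $v_j$ be the result of all these additions.

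A point has zero capacity in $\R^{N-1}$, so the support and the $H^1$-norm of $\chi$ can be arbitrarily small. We can thus arrange that each added function is supported in $\Omega$, away from the other segments and from $p_1,\dots,p_j$, and that
\begin{equation}\label{small}
\|v_j-v\|\le\frac1j,\qquad\int_\Omega\frac{|\nabla(v_j-v)|}{|x-p_i|^{N-1}}\,dx\le\frac1j\quad(i\le j).
\end{equation}

Let $\varphi_j\in\Z(v_j)$ converge weakly to $\varphi$ along a subsequence. Put $w_j=2\varphi_j-v_j$ and $w=2\varphi-v$. Integrate \eqref{loc} along almost all small translates of one of the segments, and let the translation tend to zero. As $v_j$ is smooth and equals $\gamma$ on the segment,
\begin{equation}\label{seg}
\begin{aligned}
|w_j(q)-w_j(p)|&\le\int_0^1\big(|\gamma'|^2+c^2|q-p|^2\big)^{1/2}dt\\
&\le\big(|v(q)-v(p)|^2+c^2|q-p|^2\big)^{1/2}+1/j.
\end{aligned}
\end{equation}
By \eqref{loc}, $|\nabla w_j|\le C_v+|\nabla(v_j-v)|$ with $C_v$ independent of $j$, so $w$ is Lipschitz. By the potential estimate \cite[Lemma 7.16]{GT} and \eqref{small}, the value $w_j(p_i)$ differs from the mean of $w_j$ over a ball $B(p_i,\rho)\subset\Omega$ by at most
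\[
C\int_{B(p_i,\rho)}|\nabla w_j|\,|x-p_i|^{1-N}dx\le C(C_v\rho+1/j).
\]
Letting $j\to\infty$ and then $\rho\to0$, we get $w_j(p_i)\to w(p_i)$. Now \eqref{seg} and the density of the points $p_i$ give \eqref{two}. The bound on $\omega(v,\varphi)$ follows from (C).
\end{proof}

\begin{proposition}\label{Ploop}
For each $y\in H^1_0(\Omega;\R^m)$ there are $v_k\in C_0^\infty(\Omega;\R^m)$, with $v_k\to y$ in $H^1_0$, such that every weak cluster point of every sequence $\varphi_k\in\Z^\sharp(v_k)$ equals $F(\cdot,y)$ for some $F$ as in Proposition~\ref{Pred}(a).
\end{proposition}

\begin{proof}
Step~1. We construct $v_k$. Choose distinct points $x_l\in\Omega$ and maps $\Gamma_l\in C_0^\infty(\R^2;\R^m)$ such that the pairs $(x_l,\Gamma_l|_{\mathbb S^1})$ are dense in $\Omega\times C^1(\mathbb S^1;\R^m)$. Choose smooth $y_k$, compactly supported in $\Omega\setminus\{x_1,\dots,x_k\}$, with $\|y_k-y\|\le1/k$. Write $x=(x',x'')\in\R^2\times\R^{N-2}$, take $\chi\in C_0^\infty(\R^{N-2})$ equal to $1$ on the unit ball, and set
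\[
v_k(x)=y_k(x)+\sum_{l\le k}\Gamma_l\Big(\frac{x'-x_l'}{s^N}\Big)\,\chi\Big(\frac{x''-x_l''}{s}\Big).
\]
Each term of the sum has Dirichlet integral $O(s^{N-2})$. We take $s=s_k\le1/k$ so small that $\|v_k-y_k\|\le1/k$ and all $k+1$ terms have disjoint supports in $\Omega$. Then every $(x,\xi)\in\Omega\times\R^m$ is a limit of points $(p_k,v_k(p_k))$.

Step~2. We define $F$. Let $\varphi_k\in\Z^\sharp(v_k)$. Passing to a subsequence, assume that $\varphi_k\rightharpoonup\varphi$ and that $(v_k,\varphi_k)\to(y,\varphi)$ a.e. From \eqref{two},
\begin{equation}\label{lip}
|\varphi_k(p)-\varphi_k(q)|\le|v_k(p)-v_k(q)|+c|p-q|\quad\text{if }[p,q]\subset\Omega.
\end{equation}
If $(p_k,v_k(p_k))\to(x,\xi)$, then averaging \eqref{lip} over $q$ in a ball around $x$ shows that $\varphi_k(p_k)$ is bounded. Extract a diagonal subsequence over a countable dense set of points $(x,\xi)$. By \eqref{lip} we obtain a map $F$ on $\Omega\times\R^m$ such that
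\begin{equation}\label{graph}
\varphi_k(p_k)\to F(x,\xi)\quad\text{whenever}\quad(p_k,v_k(p_k))\to(x,\xi).
\end{equation}
In particular, $\varphi=F(\cdot,y)$. Moreover, $|F(x,\xi)-F(z,\eta)|\le|\xi-\eta|+c|x-z|$ if $[x,z]\subset\Omega$. Since $\Omega$ is a Lipschitz domain, $F$ is Lipschitz. By \eqref{two}, the map $\xi\mapsto2F(x,\xi)-\xi$ is $1$-Lipschitz, so $F(x,\cdot)$ is monotone.

Step~3. We show that $F(x,\cdot)$ is a gradient. Fix $l\le k$ and consider the discs $\Delta_t=\{x_l+(x',t):|x'|\le s^N\}$ for $|t|<s$. By Stokes' formula, for a.e.\ $t$,
\[
\oint_{\partial\Delta_t}\varphi_k\cdot dv_k=2\int_{\Delta_t}\omega_{12}(v_k,\varphi_k)\,dx'.
\]
By the Cauchy--Schwarz inequality, the mean over $t$ of the modulus of the right-hand side is at most $Cs^{2-N}(s^{3N-2})^{1/2}c=Cc\,s^{1+N/2}$. Hence the left-hand side tends to zero for suitable $t=t_k$. On $\partial\Delta_{t_k}$ the map $v_k$ runs through the fixed loop $\Gamma_l|_{\mathbb S^1}$. By \eqref{graph} and dominated convergence, the circulation of $F(x_l,\cdot)$ along this loop is zero. By density, the circulation of $F(x,\cdot)$ is zero for every $x$ and every $C^1$ loop. So $F(x,\cdot)$ is a gradient, and its potential is convex by monotonicity.
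\end{proof}

\begin{theorem}\label{Tfam}
Let $N\ge3$ and $f\in H^{-1}(\Omega;\R^m)$. A family $y\in H^1_0(\Omega;\R^m)$ is variational if and only if it is dissipative.
\end{theorem}

\begin{proof}
Step~1. Necessity. Let $A_n=S+K_n$, and let $y_n=G_{A_n}f$ converge to $y$ weakly and a.e. Clearly $L_Ay=f$. Testing with $F(\cdot,y_n)$, we get
\[
\int_\Omega\sum_{i,j}\partial_{\xi_j}F^i(x,y_n)\,S\nabla y_n^i\cdot\nabla y_n^j\,dx+\int_\Omega\nabla y_n\cdot A_n^t(\nabla_xF)(x,y_n)\,dx=\langle f,F(\cdot,y_n)\rangle .
\]
The first integral is the squared $L^2$-norm of $(\partial_\xi F)^{1/2}(x,y_n)\nabla y_nS^{1/2}$, which converges weakly to the same expression for $y$. In the second integral, the factor $A_n^t(\nabla_xF)(x,y_n)$ converges strongly in $L^2$. Hence $\D(y,F(\cdot,y))\ge0$.

Step~2. Reduction of the converse. Let $y$ be dissipative and $\delta>0$. Let $\mathcal M$ be the convex set of fields $M=B+D$, with $B,D$ as in Proposition~\ref{Plam} and
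\[
\|B-K\|_2\le\delta,\qquad\int_\Omega\tr D\,dx\le\delta^2 .
\]
We claim that
\begin{equation}\label{claim}
\inf_{M\in\mathcal M}\|G_{S+M}f-y\|=0.
\end{equation}
Given this, Proposition~\ref{Plam} yields a bounded skew-symmetric $K_\delta$ with $\|K_\delta-K\|_2\le(1+2\sqrt\beta)\delta$ and $\|G_{S+K_\delta}f-y\|_2\le\delta$. These solutions are bounded in $H^1_0$, so letting $\delta\to0$ shows that $y$ is variational.

Step~3. Duality. Suppose that the infimum in \eqref{claim} is at least $2\eta$, where $0<\eta<1$. Put $r=\|y\|+1+\|f\|_{H^{-1}}/\alpha$. For $v\in C_0^\infty(\Omega;\R^m)$ with $\|v-y\|<\eta$, define
\[
h(M,\varphi)=\int_\Omega(S+M)\nabla(v-\varphi)\cdot\nabla\varphi\,dx-\langle f,\varphi\rangle,\qquad M\in\mathcal M,\quad\|\varphi\|\le r.
\]
This function is affine in $M$ and concave in $\varphi$. For $\varphi=\frac12(v-G_{S+M}f)$ we have
\[
h(M,\varphi)=\int_\Omega(S+M)\nabla\varphi\cdot\nabla\varphi\,dx\ge\frac{\alpha\eta^2}4=:\tau .
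\]
By Theorem~\ref{Tfan}, there is a single $\varphi$ with $\|\varphi\|\le r$ such that $h(M,\varphi)\ge\tau$ for all $M\in\mathcal M$.

Put $E=\sum_i\nabla\varphi^i\otimes\nabla(v^i-\varphi^i)$. Then $\|E\|_1\le2r^2$. The skew-symmetric part of $E$ is $\omega=\omega(v,\varphi)$, which lies in $L^2$ because $v$ is smooth. Our inequality reads
\begin{equation}\label{dual}
\int_\Omega(S+D):E\,dx+\int_\Omega B:\omega\,dx-\langle f,\varphi\rangle\ge\tau .
\end{equation}
By density it also holds for unbounded skew-symmetric $B$ with $\|B-K\|_2\le\delta$. The choice $B=K$, $D=0$ gives
\begin{equation}\label{neg}
\D(v,\varphi)\le-\tau .
\end{equation}
Next fix a bounded skew-symmetric $K_0$ with $\|K_0-K\|_2\le\delta/2$. Take $B=K_0-\frac\delta2\,\omega/\|\omega\|_2$, or $B=K_0$ if $\omega=0$. Then \eqref{dual} gives
\[
\frac\delta2\|\omega\|_2-\int_\Omega D:E\,dx\le C_0:=2r^2\|S+K_0\|_\infty+r\|f\|_{H^{-1}} .
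\]
With $D=0$ we get $\|\omega\|_2\le2C_0/\delta$. With $D=\delta^2|U|^{-1}1_U\,e\otimes e$, where $U$ is any set of positive measure and $|e|=1$, we get $\partial_e\varphi\cdot\partial_e(v-\varphi)\ge-C_0/\delta^2$ a.e. Since
\[
|\partial_e(2\varphi-v)|^2=|\partial_ev|^2-4\,\partial_e\varphi\cdot\partial_e(v-\varphi),
\]
we conclude that $\varphi\in\Z(v)$, with a constant $c$ that does not depend on $v$.

Step~4. Conclusion. We have shown that for every $v\in C_0^\infty$ with $\|v-y\|<\eta$, some $\varphi\in\Z(v)$ satisfies \eqref{neg}. Apply this to the functions $v_j$ of Proposition~\ref{Pwire} and use (C). It follows that for every such $v$, some $\varphi\in\Z^\sharp(v)$ satisfies \eqref{neg}. Apply this in turn to the functions $v_k$ of Proposition~\ref{Ploop} and use (C) again. We obtain $\D(y,F(\cdot,y))\le-\tau$ for some $F$ as in Proposition~\ref{Pred}(a). This contradicts that proposition and proves \eqref{claim}.
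\end{proof}

\section{Variational Operators and the Maximum Principle}\label{S4}

A solution operator for zero boundary data handles nonzero data by the usual lifting. We state the maximum principle for the resulting solutions. For $\theta=0$ it is the complete maximum principle of potential theory \cite{Hu}.

\begin{definition}\label{Dmp}
A bounded linear operator $G:H^{-1}\to H^1_0$ \emph{obeys the maximum principle for $A$} if the following holds for all $f\in L^2$, $\theta\in C^\infty(\overline\Omega)$ and $c\in\R$. Put
\[
y=\theta+G(f-L_A\theta).
\]
If $\theta\le c$ on $\partial\Omega$ and $y\le c$ a.e.\ on $\{f>0\}$, then $y\le c$ a.e.\ in $\Omega$.
\end{definition}

\begin{theorem}\label{Tmp}
Let $N\ge3$ and $K\in L^2$. For a bounded linear operator $G:H^{-1}\to H^1_0$ the following are equivalent:
\begin{enumerate}
\item[(i)] $G$ is variational;
\item[(ii)] $G$ obeys the maximum principle for $A$, and $G^*$ obeys it for $A^t$;
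\item[(iii)] for each $f\in H^{-1}$, $Gf$ is a variational solution, with an approximation that may depend on $f$.
\end{enumerate}
If $K$ is bounded near $\partial\Omega$, they are also equivalent to
\begin{enumerate}
\item[(iv)] $Gf$ is a weak solution for each $f$, and $G$ obeys the maximum principle for $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Step~1. Consequences of (i). Obviously (i) implies (iii). Assume (iii), and let $f,\theta,c,y$ satisfy the hypotheses in Definition~\ref{Dmp}. Take an approximation for the right-hand side $f-L_A\theta$, and put $A_n=S+K_n$. Since $L_{A_n}\theta\to L_A\theta$ in $H^{-1}$, the functions $y_n=\theta+G_{A_n}(f-L_{A_n}\theta)$ converge weakly to $y$. Testing with $(y_n-c)^+\in H^1_0$ and passing to the limit, we get
\[
\alpha\|(y-c)^+\|^2\le\int_\Omega f(y-c)^+dx\le0 .
\]
So (iii) implies the maximum principle for $G$. If $G$ is variational, then $G^*$ is variational for $A^t$. Thus (i) implies (ii) and (iv).

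From now on we assume (ii), or (iii), or (iv) with $K$ bounded near $\partial\Omega$, and we prove (i). In each case $G$ obeys the maximum principle. Applying it with $f=0$, $c=0$ and $\pm\theta$, we find
\begin{equation}\label{cons}
GL_A\theta=\theta\qquad\forall\,\theta\in C_0^\infty(\Omega).
\end{equation}
In each case $Gf$ is a weak solution. Under (ii) this is the identity \eqref{cons} for $G^*$ and $A^t$.

Step~2. The resolvent. Let $\lambda>0$. If $u=G(\lambda(g-u))$ and $g\le c$ with $c\ge0$, then $u\le c$ by the maximum principle. In particular $I+\lambda G$ is injective on $L^2$. As $G$ is compact on $L^2$, the operator $R_\lambda=\lambda G(I+\lambda G)^{-1}$ exists. It satisfies $R_\lambda g=G(\lambda(g-R_\lambda g))$, it preserves positivity, and $R_\lambda1\le1$. We claim that
\begin{equation}\label{flux}
\int_\Omega A\nabla R_\lambda g\cdot\nabla\zeta\,dx\le\lambda\int_\Omega(g-R_\lambda g)\zeta\,dx\qquad\text{for }0\le g\in L^2,\ 0\le\zeta\in C^\infty(\overline\Omega).
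\end{equation}
Put $u=R_\lambda g\ge0$ and $f=\lambda(g-u)$, so that $u=Gf$.

Under (ii), let $h$ solve $h=\zeta+G^*(-\lambda h-L_{A^t}\zeta)$. The maximum principle for $G^*$, applied to $-h$, gives $h\ge0$. Multiplying the equation for $h$ by $f$, we obtain
\[
\int_\Omega f\zeta\,dx-\int_\Omega A\nabla u\cdot\nabla\zeta\,dx=\int_\Omega(f+\lambda u)h\,dx=\lambda\int_\Omega gh\,dx\ge0 .
\]

In the other two cases we show, with $\vartheta_\e(s)=\min(s^+/\e,1)$, that
\begin{equation}\label{kato}
\int_\Omega\vartheta_\e(u)A\nabla u\cdot\nabla\zeta\,dx\le\int_\Omega\vartheta_\e(u)f\zeta\,dx .
\end{equation}
Under (iii), test the equations for the approximations $u_n$ of $u$ with $\zeta\vartheta_\e(u_n)$, drop the nonnegative term, and let $n\to\infty$. Under (iv), \eqref{flux} is an equality for compactly supported $\zeta$. We may therefore assume that $K$ is bounded near the support of $\zeta$, and test directly with $\zeta\vartheta_\e(u)$. Now let $\e\to0$ in \eqref{kato}. Since $\nabla u=0$ and $f\ge0$ a.e.\ on $\{u=0\}$, we get \eqref{flux}.

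Taking $\zeta=1$ gives $R_\lambda^*1\le1$. Hence $R_\lambda$ is a contraction on $L^2$. The positive bilinear form $\lambda\int\psi R_\lambda\varphi\,dx$ is represented by a measure on $\Omega\times\Omega$ whose marginals are at most $\lambda\,dx$. Adjoin to $\Omega$ a point $\partial$ at which all functions are set equal to zero, and place the missing masses on $\Omega\times\{\partial\}$ and $\{\partial\}\times\Omega$. We obtain a measure $j_\lambda$ whose two marginals equal $\lambda\,dx$ on $\Omega$, with $\iint\psi(x)\varphi(z)\,dj_\lambda=\lambda\int\psi R_\lambda\varphi\,dx$. Consequently,
\begin{equation}\label{form}
\E_\lambda(w):=\lambda\int_\Omega(w-R_\lambda w)w\,dx=\frac12\iint|w(x)-w(z)|^2dj_\lambda .
\end{equation}

Step~3. The energy inequality. For $w\in L^2$ and $g=\lambda(w-R_\lambda w)$ we have $R_\lambda w=Gg$ and
\begin{equation}\label{split}
0\le\E_\lambda(w)=\langle g,Gg\rangle+\lambda^{-1}\|g\|_2^2 .
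\end{equation}
Every $g\in L^2$ arises in this way, from $w=Gg+g/\lambda$. Letting $\lambda\to\infty$ and using density, we get $\langle g,Gg\rangle\ge0$ for all $g\in H^{-1}$. Apply this to $g-L_A\theta$ with $\theta\in C_0^\infty(\Omega)$, and put $u=Gg$. By \eqref{cons}, and because $u$ is a weak solution,
\[
0\le\langle g-L_A\theta,u-\theta\rangle=\langle g,u\rangle-2a(u,\theta)+a(\theta).
\]
Letting $\theta\to u$, we get $a(Gg)\le\langle g,Gg\rangle$. So \eqref{split} improves to
\begin{equation}\label{coer}
\E_\lambda(w)\ge a(R_\lambda w)+\lambda\|w-R_\lambda w\|_2^2 .
\end{equation}
Say that $w$ has \emph{finite energy} if $\sup_\lambda\E_\lambda(w)<\infty$. In that case, as $\lambda\to\infty$,
\begin{equation}\label{fin}
R_\lambda w\rightharpoonup w\ \text{ in }H^1_0,\qquad a(w)\le\liminf\E_\lambda(w).
\end{equation}

Every $\theta\in C_0^\infty(\Omega)$ has finite energy. Indeed, testing the equation for $R_\lambda\theta$ with $\theta$ and using \eqref{coer} gives
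\[
\E_\lambda(\theta)=\int_\Omega A\nabla R_\lambda\theta\cdot\nabla\theta\,dx\le C_\theta\,\E_\lambda(\theta)^{1/2}.
\]
Hence $R_\lambda\to I$ strongly on $L^2$. Every $y=Gf$ with $f\in L^2$ has finite energy too, because
\begin{equation}\label{res}
\lambda(y-R_\lambda y)=R_\lambda f .
\end{equation}
For such $y$ and $c\ge0$, put $w=(y-c)^+$. We have $R_\lambda(y-w)\le c$, and $y-w=c$ where $w>0$. Therefore $\E_\lambda(w)\le\int wR_\lambda f\,dx$, and \eqref{fin} yields \eqref{stamp}. Thus $G$ maps $L^\infty$ into $L^\infty$.

Step~4. An upper bound. Let $f\in L^\infty(\Omega;\R^m)$, $y=Gf$, $\Phi\in\mathcal C_m$ and $0\le\zeta\in C^\infty(\overline\Omega)$. The function $U=\Phi(y)$ is nonnegative, and it has finite energy by \eqref{form}. Put
\[
\Psi(\eta,\xi)=\Phi(\eta)-\Phi(\xi)-\nabla\Phi(\xi)\cdot(\eta-\xi),\qquad J_\lambda=\iint\zeta(x)\Psi(y(z),y(x))\,dj_\lambda .
\]
By \eqref{res},
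\[
J_\lambda=\int_\Omega\zeta\nabla\Phi(y)\cdot R_\lambda f\,dx-\lambda\int_\Omega\zeta(U-R_\lambda U)\,dx .
\]
Using \eqref{flux} with $g=U$ and then \eqref{fin}, we obtain
\begin{equation}\label{up}
\limsup_{\lambda\to\infty}J_\lambda\le\int_\Omega\zeta\nabla\Phi(y)\cdot f\,dx-\int_\Omega A\nabla U\cdot\nabla\zeta\,dx .
\end{equation}

Step~5. A lower bound. We show that
\begin{equation}\label{low}
\int_\Omega\zeta q_\Phi\,dx\le\liminf_{\lambda\to\infty}J_\lambda .
\end{equation}
Let $Q\subset\R^m$ be a closed ball containing $0$ and the values of $y$, and let $\e>0$. A fine partition of unity by squares, together with diagonalization of the Hessian at finitely many points, gives finitely many smooth real functions $b_l$ and vectors $\nu_l$ with
\[
\Big|\sum_lb_l^2\,\nu_l\otimes\nu_l-\nabla^2\Phi\Big|\le\e\quad\text{on }Q.
\]
Let $W_k$ be the map whose components are the real and imaginary parts of $k^{-1}\big(b_l(\xi)e^{ik\nu_l\cdot\xi}-b_l(0)\big)$. Then $W_k(0)=0$, $|W_k|\le C_\e/k$ on $Q$, and
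\[
|\partial_eW_k|^2=\sum_lb_l^2(\nu_l\cdot e)^2+k^{-2}\sum_l(\partial_eb_l)^2 .
\]
For all large $k$,
\[
\tfrac12|W_k(\eta)-W_k(\xi)|^2\le\Psi(\eta,\xi)+2\e|\eta-\xi|^2\qquad\forall\,\xi,\eta\in Q.
\]
For $|\eta-\xi|$ below a threshold independent of $k$, this follows from Taylor's formula and the uniform continuity of $\nabla^2\Phi$ on $Q$. Above the threshold it follows from $|W_k|\le C_\e/k$.

Take $\rho\in C_0^\infty(\Omega)$ with $\rho^2\le\zeta$, and put $w=\rho W_k(y)$. We have
\[
|w(x)-w(z)|\le|\rho(x)|\,|W_k(y(x))-W_k(y(z))|+C_\e k^{-1}|\rho(x)-\rho(z)| .
\]
Since $y$ and $\rho$ have finite energy, \eqref{form} gives
\[
\E_\lambda(w)^{1/2}\le(J_\lambda+C\e)^{1/2}+C_{\e,\rho}/k .
\]
On the other hand, the formula for $|\partial_eW_k|^2$ gives
\[
\int_\Omega\rho^2q_\Phi\,dx\le\big(a(w)^{1/2}+C_{\e,\rho}/k\big)^2+C\e .
\]
Here $C$ does not depend on $\lambda$, $k$ or $\e$. Apply \eqref{fin} to $w$, and then let $k\to\infty$, $\e\to0$ and $\rho^2\to\zeta$, in this order. This proves \eqref{low}.

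By \eqref{up} and \eqref{low}, the expression \eqref{prod} is nonnegative. So $y$ is dissipative by Proposition~\ref{Pred}(b), and variational by Theorem~\ref{Tfam}. By Remark~\ref{Rdiag}, $G$ is variational.
\end{proof}

\section{Singular Sets of Finite Flux and Transport Plans}\label{S5}

\begin{definition}\label{Dflux}
A compact set $Z\subset\Omega$ is a \emph{singular set of finite flux} for $K$ if $K$ is bounded outside each neighbourhood of $Z$, and there are $\chi_k\in C_0^\infty(\Omega;[0,1])$, each equal to $1$ near $Z$, such that
\[
\|\chi_k\|\to0,\qquad\sup_k\Big|\int_\Omega K\nabla y\cdot\nabla\chi_k\,dx\Big|\le C\|y\|_\infty\quad\forall\,y\in H^1\cap L^\infty .
\]
\end{definition}

The first condition says that $Z$ has zero capacity. If $L_Ky=b\cdot\nabla y$ with $b$ smooth outside $Z$, the second says that the fluxes $\int|b\cdot\nabla\chi_k|\,dx$ are bounded. We fix such a set $Z$ for the whole section and begin by constructing traces on it.

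Let $V=H^1_0\cap L^\infty$, and let $V_Z$ consist of the functions in $V$ that vanish near $Z$. A sequence in $V$ converges \emph{boundedly} if it converges weakly in $H^1_0$ and is bounded in $L^\infty$. The functionals in $H^{-1}+L^1$ are continuous along such sequences. Since $(1-\chi_k)\psi\to\psi$ boundedly for $\psi\in V$, these functionals are determined by their values on $V_Z$.

Let $\A$ be the set of $y\in H^1\cap L^\infty$ for which there is $Ty\in H^{-1}+L^1$ with
\[
\langle Ty,\psi\rangle=\int_\Omega K\nabla y\cdot\nabla\psi\,dx\qquad\forall\,\psi\in V_Z .
\]
Put $\A_0=\A\cap H^1_0$ and $Ly=L_Sy+Ty$. Thus $Ly=f$ means that the equation holds outside $Z$. The set $\A$ contains $C^\infty(\overline\Omega)$ and all bounded weak solutions. Multiplication by a function in $H^1\cap L^\infty$ preserves $H^{-1}+L^1$. Hence, by skew-symmetry, for $y\in\A^m$ and smooth $\Phi$,
\begin{equation}\label{chain}
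\Phi(y)\in\A,\qquad T\Phi(y)=\nabla\Phi(y)\cdot Ty .
\end{equation}
In particular, $\A$ is an algebra. For $y\in\A$ define
\[
\ell(y)=\langle Ty,\chi\rangle-\int_\Omega K\nabla y\cdot\nabla\chi\,dx,
\]
where $\chi\in C_0^\infty(\Omega;[0,1])$ equals $1$ near $Z$. The value does not depend on $\chi$, and it is zero if $y$ is constant near $Z$. Taking $\chi=\chi_k$ and $k\to\infty$, we get $|\ell(y)|\le C\|y\|_\infty$.

By Gelfand's theorem, the closure of $\A$ in $L^\infty$ is $C(X)$ for a compact space $X$. The inclusion $C(\overline\Omega)\subset C(X)$ defines a projection $X\to\overline\Omega$. By Riesz's theorem,
\[
\ell(y)=\int_Xy\,d\mu_+-\int_Xy\,d\mu_-
\]
for mutually singular finite positive measures $\mu_\pm$. They lie over $Z$ and have the same mass. We call them the \emph{inflow} and the \emph{outflow}, and write $y_\pm$ for the class of $y$ in $L^\infty(\mu_\pm)$. By Lusin's theorem, any two functions in $L^\infty(\mu_\pm)$ with values in an interval containing $0$ are $L^2$-limits of the two traces of a sequence in $\A_0$ with values in that interval.

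\begin{proposition}\label{Pgreen}
For $w\in\A_0$ and $\zeta\in\A$,
\begin{equation}\label{en}
\int_\Omega\zeta S\nabla w\cdot\nabla w\,dx+\tfrac12\ell(\zeta w^2)=\langle Lw,\zeta w\rangle-\int_\Omega wS\nabla w\cdot\nabla\zeta\,dx+\tfrac12\langle T\zeta,w^2\rangle .
\end{equation}
If $y\in\A_0^m$ and $Ly=f\in H^{-1}$, then
\begin{align}
\langle f^i,\zeta\rangle-\int_\Omega A\nabla y^i\cdot\nabla\zeta\,dx&=\ell(\zeta y^i),&&\zeta\in C_0^\infty(\Omega),\label{wk}\\
\D(y,\zeta\nabla\Phi(y))&=\ell(\zeta\Phi(y)),&&\zeta\in C^\infty(\overline\Omega),\ \Phi\in\mathcal C_m.\label{ent}
\end{align}
If $y_k\in\A_0$, $Ly_k=f$ and $y_k\to y$ boundedly, then $Ly=f$ and $(y_k)_\pm\rightharpoonup y_\pm$ in $L^2(\mu_\pm)$.
\end{proposition}

\begin{proof}
For $u,v\in\A_0$ we have Green's formula
\begin{equation}\label{green}
\langle Tu,v\rangle+\langle Tv,u\rangle=\ell(uv).
\end{equation}
Indeed, $\langle Tu,\chi v\rangle+\langle Tv,\chi u\rangle=\langle T(uv),\chi\rangle$ by \eqref{chain}. The same sum with $1-\chi$ in place of $\chi$ equals $-\int K\nabla(uv)\cdot\nabla\chi\,dx$ by the definition of $T$.

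Taking $(u,v)=(w,\zeta w)$ gives $2\langle Tw,\zeta w\rangle+\langle T\zeta,w^2\rangle=\ell(\zeta w^2)$, which is \eqref{en}. For $\zeta\in C_0^\infty(\Omega)$ we have $\langle T\zeta,u\rangle=-\int K\nabla u\cdot\nabla\zeta\,dx$. Hence the choices $(y^i,\zeta)$ and $(\Phi(y),\zeta)$ give \eqref{wk} and \eqref{ent} for such $\zeta$. Both sides of \eqref{ent} vanish if $\zeta=0$ near $Z$, so \eqref{ent} holds for all $\zeta$.

In the last assertion the equation passes to the limit because $K$ is bounded away from $Z$. Then \eqref{green} gives $\ell(y_kv)\to\ell(yv)$ for all $v\in\A_0$, and the traces of such $v$ are dense.
\end{proof}

The last two terms of \eqref{en} are continuous under bounded convergence of $w$. With $\zeta=1$, formula \eqref{en} identifies the hidden energy of a bounded weak solution:
\begin{equation}\label{hidden}
[y,y]_A=\frac12\int_Xy_+^2\,d\mu_+-\frac12\int_Xy_-^2\,d\mu_- .
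\end{equation}

As in \cite{HKW}, we now perforate the domain. The next proof shows that, of the Dirichlet data imposed on the holes, exactly the outflow trace survives in the limit.

\begin{proposition}\label{Pout}
For $f\in L^\infty(\Omega)$ and $h\in L^\infty(\mu_-)$ there is a unique $y\in\A_0$ with $Ly=f$ and $y_-=h$. It satisfies $\|y\|_\infty\le\|h\|_{L^\infty(\mu_-)}+C\|f\|_\infty$.
\end{proposition}

\begin{proof}
Uniqueness follows from \eqref{en} with $\zeta=1$. Suppose first that $h=v_-$ with $v\in\A_0$. Let $\Omega_\e=\{x\in\Omega:\operatorname{dist}(x,Z)>\e\}$. Let $w_\e\in H^1_0(\Omega_\e)$ solve $L_A(v+w_\e)=f$ in $\Omega_\e$, and extend it by zero. By \eqref{stamp},
\[
\|v+w_\e\|_\infty\le\|v\|_\infty+C\|f\|_\infty .
\]
We have $w_\e\in\A_0$, $\ell(\zeta w_\e^2)=0$ and $\langle Lw_\e,\zeta w_\e\rangle=\langle f-Lv,\zeta w_\e\rangle$ for $\zeta\in\A$. By \eqref{en} with $\zeta=1$, a subsequence converges boundedly to some $w$, and $Lw=f-Lv$.

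The right-hand side of \eqref{en} for $w_\e$ thus converges to that for $w$. For $\zeta\ge0$, lower semicontinuity of the first integral gives $\ell(\zeta w^2)\ge0$. So $w^2(\mu_+-\mu_-)$ is a nonnegative measure, which means that $w_-=0$. Hence $y=v+w$ is the required solution.

For general $h$, take $v_k\in\A_0$ with $\|v_k\|_\infty\le\|h\|_{L^\infty(\mu_-)}$ and $(v_k)_-\to h$ in $L^2(\mu_-)$. The corresponding solutions are bounded in $L^\infty$, and in $H^1_0$ by \eqref{en}. The last part of Proposition~\ref{Pgreen} completes the proof.
\end{proof}

\begin{definition}\label{Dplan}
A \emph{transport plan} is a positive linear operator $P:L^2(\mu_+)\to L^2(\mu_-)$ such that $P1=1$ and
\begin{equation}\label{bal}
\int_X\zeta\,Ph\,d\mu_-=\int_X\zeta h\,d\mu_+\qquad\forall\,h\in L^2(\mu_+),\ \zeta\in C(\overline\Omega).
\end{equation}
\end{definition}

Under the usual correspondence between Markov operators and couplings, these are the measures on $X\times X$ with marginals $\mu_+$ and $\mu_-$ that join only points over the same point of $Z$. Jensen's inequality $\Phi(Ph)\le P\Phi(h)$ and \eqref{bal} give
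\begin{equation}\label{jen}
\int_X\zeta\Phi(Ph)\,d\mu_-\le\int_X\zeta\Phi(h)\,d\mu_+\qquad\text{for }0\le\zeta\in C(\overline\Omega),\ \Phi\in\mathcal C_m .
\end{equation}
In particular, $P$ is a contraction.

\begin{theorem}\label{Tplan}
Let $N\ge3$, and let $K$ have a singular set of finite flux. For each transport plan $P$ and each $f\in L^\infty$, problem \eqref{bvp} has exactly one bounded weak solution with
\[
y_-=Py_+ .
\]
The map $f\mapsto y$ extends to a variational operator $G_P$, and $P\mapsto G_P$ is a bijection from the transport plans onto the variational operators.
\end{theorem}

\begin{proof}
Step~1. Construction of $G_P$. Uniqueness follows from \eqref{en}, since $P$ is a contraction. Let $0<t<1$. To $h\in L^\infty(\mu_-)$ associate $tPy_+$, where $y$ is given by Proposition~\ref{Pout}. This is a strict contraction of $L^\infty(\mu_-)$. Its fixed point yields $y^t\in\A_0$ with $Ly^t=f$ and $y^t_-=tPy^t_+$.

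For $\Phi\in\mathcal C_1$ we have $\Phi(ts)\le\Phi(s)$. Hence \eqref{jen} gives $\ell(\Phi(y^t))\ge0$, and by \eqref{ent},
\[
\int_\Omega\Phi''(y^t)\,S\nabla y^t\cdot\nabla y^t\,dx\le\int_\Omega f\,\Phi'(y^t)\,dx .
\]
This implies $\|y^t\|\le\|f\|_{H^{-1}}/\alpha$. Letting $\Phi'(s)$ tend to $\pm(\pm s-c)^+$, it also implies \eqref{stamp} for $(\pm y^t,\pm f)$ with $c_0=0$. So a subsequence converges boundedly as $t\to1$. By Proposition~\ref{Pgreen}, the limit satisfies $Ly=f$ and $y_-=Py_+$. It is a weak solution by \eqref{wk} and \eqref{bal}.

The linear map $f\mapsto y$ extends to an operator $G_P$ of norm at most $1/\alpha$. By \eqref{ent}, \eqref{jen} and Proposition~\ref{Pred}(b), the family $G_Pf$ is dissipative for every $f\in L^\infty(\Omega;\R^m)$. By Theorem~\ref{Tfam} and Remark~\ref{Rdiag}, $G_P$ is variational.

Step~2. Density of the inflow traces. Let $G$ be any variational operator and $\mathcal R=G(L^\infty)$. By the proof of Theorem~\ref{Tmp}, $\mathcal R$ consists of bounded weak solutions. We claim that $\{y_+:y\in\mathcal R\}$ is dense in $L^2(\mu_+)$.

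Let $v\in\A_0$. Then $\|R_\lambda v\|_\infty\le\|v\|_\infty$ and $R_\lambda v\in\mathcal R$. The function $w_\lambda=R_\lambda v-v$ satisfies $Lw_\lambda=-\lambda w_\lambda-Lv$. From \eqref{en} with $\zeta=1$,
\[
a(w_\lambda)+\lambda\|w_\lambda\|_2^2\le C_v(1+\|w_\lambda\|),
\]
so $w_\lambda\to0$ boundedly as $\lambda\to\infty$. For $\zeta\in\A$ with $0\le\zeta\le1$, formula \eqref{en} now gives $\limsup\ell(\zeta w_\lambda^2)\le0$. Therefore
\[
\limsup_{\lambda\to\infty}\int_Xw_\lambda^2\,d\mu_+\le4\|v\|_\infty^2\Big(\int_X(1-\zeta)\,d\mu_++\int_X\zeta\,d\mu_-\Big).
\]
The right-hand side can be made arbitrarily small, since $\mu_+\perp\mu_-$. Thus $(R_\lambda v)_+\to v_+$, and the claim follows.

Step~3. Recovery of $P$. For $y\in\mathcal R$, Theorem~\ref{Tfam} and Proposition~\ref{Pgreen} give $\ell(\Phi(y))\ge0$ for $\Phi\in\mathcal C_1$, and $\ell(\zeta y)=0$ for $\zeta\in C(\overline\Omega)$. Take $\Phi(s)=s^2$. By Step~2, there is a unique contraction $P:L^2(\mu_+)\to L^2(\mu_-)$ with $Py_+=y_-$ for all $y\in\mathcal R$. By continuity it satisfies \eqref{bal} and
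\[
\int_X\Phi(Ph)\,d\mu_-\le\int_X\Phi(h)\,d\mu_+\qquad\forall\,h\in L^2(\mu_+),\ \Phi\in\mathcal C_1 .
\]
A function $\Phi$ that vanishes exactly on $[0,\infty)$ shows that $P$ is positive. One that vanishes exactly on $(-\infty,1]$ shows that $P1\le1$. Since $\mu_+$ and $\mu_-$ have the same mass, \eqref{bal} forces $P1=1$. So $P$ is a transport plan, and $G=G_P$ by the uniqueness in Step~1. As $P$ is determined by $G$, the correspondence is bijective.
\end{proof}

\begin{corollary}\label{Cor}
Under the assumptions of Theorem~\ref{Tplan}, the following hold.
\begin{enumerate}
\item[(a)] The solution $y=G_Pf$ satisfies the energy equality $a(y)=\langle f,y\rangle$ for all $f$ if and only if $P$ is an isometry.
\item[(b)] Let $Z$ be a single point. Then some $f$ has more than one variational solution if and only if both $L_Ay=0$ and $L_{A^t}y=0$ have nonzero bounded weak solutions in $H^1_0$.
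\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from \eqref{hidden} and Step~2 above.

For (b), Remark~\ref{Rdiag} and Theorem~\ref{Tplan} show that non-uniqueness means the existence of two transport plans. Here \eqref{bal} only says that $P$ preserves integrals. If one of the spaces $L^2(\mu_\pm)$ has dimension at most one, there is only one plan. Otherwise, choose nonzero $g_\pm\in L^\infty(\mu_\pm)$ with zero integrals. Then
\[
Ph=\frac1{\mu_+(X)}\int_Xh\,d\mu_++\e\,g_-\int_Xg_+h\,d\mu_+
\]
is a plan for all small $\e$.

It remains to interpret the dimensions. By Proposition~\ref{Pout} and \eqref{wk}, the bounded weak solutions of $L_Ay=0$ correspond to the data $h\in L^\infty(\mu_-)$ that satisfy the single linear constraint $\ell(y)=0$. A nonzero one therefore exists if $\dim L^2(\mu_-)\ge2$. If the dimension is at most one, then $y_-$ is constant. In this case $\ell(y)=0$ implies $\ell(y^2)\ge0$ by the Cauchy--Schwarz inequality, and $y=0$ by \eqref{en}. Finally, passing to $A^t$ interchanges $\mu_+$ and $\mu_-$.
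\end{proof}

\section{Zhikov's Example}\label{S6}

Let $\Omega$ be the unit ball of $\R^3$, let $S=I$, and write $x=r\sigma$ with $\sigma\in\mathbb S^2$. Let $\gamma\in C^\infty(\mathbb S^2)$ be nonzero with zero mean. The drift of \cite{Zh04} is $b=\gamma(\sigma)\sigma/r^2$. Solve $\Delta_{\mathbb S^2}\phi=\gamma$, regard $\phi$ as a function of $x$ homogeneous of degree zero, and put
\[
K\xi=\xi\times(\sigma\times\nabla\phi).
\]
Then $|K|\le C/r$, so $K\in L^2$, and $L_Ky=b\cdot\nabla y$ outside the origin.

\begin{theorem}\label{Tzh}
For this matrix, $\{0\}$ is a singular set of finite flux, and $L^2(\mu_\pm)$ is identified with $L^2(\mathbb S^2,\gamma^\mp d\sigma)$. Consequently, the variational operators are in bijection with the positive measures on $\mathbb S^2\times\mathbb S^2$ whose marginals are $\gamma^-d\sigma$ and $\gamma^+d\sigma$.
\end{theorem}

\begin{proof}
Take $\chi_\e=\chi(r/\e)$, where $\chi$ is smooth and decreases from $1$ to $0$ on $[1,2]$. Then $\|\chi_\e\|\to0$ and $\int K\nabla y\cdot\nabla\chi_\e\,dx=-\int y\,b\cdot\nabla\chi_\e\,dx$. So the flux is finite, and
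\begin{equation}\label{ellz}
\ell(y)=-\lim_{\e\to0}\int_\e^{2\e}|\chi_\e'(r)|\int_{\mathbb S^2}\gamma(\sigma)\,y(r\sigma)\,d\sigma\,dr .
\end{equation}
Smooth functions of $\sigma$ belong to $\A$, which defines a map $\varpi:X\to\mathbb S^2$. By \eqref{ellz}, $\varpi$ carries $\mu_+-\mu_-$ to $-\gamma\,d\sigma$, and $\mu_++\mu_-$ has mass at most $\int|\gamma|\,d\sigma$. Hence $\varpi$ carries $\mu_\pm$ to $\gamma^\mp d\sigma$.

We must show that every $h\in L^\infty(\mu_-)$ is a function of $\varpi$. Let $y\in\A_0$ solve $Ly=0$ with $y_-=h$. In polar coordinates,
\[
\partial_rg=\Delta_{\mathbb S^2}y,\qquad g=\gamma y-r^2\partial_ry .
\]
Since $y\in L^2(0,1;H^1(\mathbb S^2))$, the limit $g(0)$ exists in $H^{-1}(\mathbb S^2)$, and $\|g(r)-g(0)\|_{H^{-1}}=o(\sqrt r)$. Call a function of $(r,\sigma)$ negligible if the mean over $r\in(\e,2\e)$ of its squared $L^2(\mathbb S^2)$-norm tends to zero with $\e$. The function $r^2\partial_ry$ is negligible. As $y$ is bounded, it follows that $g(0)=\gamma y_0$ for some bounded $y_0$.

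Let $\Pi$ be the projection onto the spherical harmonics with eigenvalue at most $1/\e$. The $H^{-1}$-estimate shows that $\Pi(g-g(0))$ is negligible. So is $(I-\Pi)(\gamma y)$, because $\gamma y\in L^2(0,1;H^1(\mathbb S^2))$, and so is $(I-\Pi)g(0)$. Hence $\gamma(y-y_0)$ is negligible. By boundedness, $|\gamma|^{1/2}(y-y_0)$ is negligible as well.

Apply \eqref{ellz} to $\zeta(y-v)^2$, where $v\in C^\infty(\mathbb S^2)$, $\zeta\in\A$ and $|\zeta|\le1$. Taking the supremum over $\zeta$, we get
\[
\int_X(y-v\circ\varpi)^2\,d(\mu_++\mu_-)\le\int_{\mathbb S^2}(y_0-v)^2|\gamma|\,d\sigma .
\]
Letting $v\to y_0$ gives $h=y_0\circ\varpi$. The same argument for $A^t$ treats $\mu_+$. Theorem~\ref{Tplan} now applies.
\end{proof}

\begin{remark}
In this example the fluid enters the origin along the directions where $\gamma<0$ and leaves along those where $\gamma>0$. In the limit, an approximation of $K$ leaves behind only a rule for connecting the incoming rays to the outgoing ones, and every rule that conserves the fluid occurs. By Corollary~\ref{Cor}(a), a rule in which each outgoing ray is fed by a single incoming ray gives the energy equality for all $f$. The product measure, which mixes the incoming fluid completely, gives variational solutions with $[y,y]_A>0$.
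\end{remark}

\begin{thebibliography}{99}

\bibitem{BLN} C.~Bardos, A.~Y.~le Roux and J.-C.~N\'ed\'elec, \emph{First order quasilinear equations with boundary conditions}, Comm. Partial Differential Equations, \textbf{4} (1979), 1017--1034.

\bibitem{CS} M.~Camar-Eddine and P.~Seppecher, \emph{Closure of the set of diffusion functionals with respect to the Mosco-convergence}, Math. Models Methods Appl. Sci., \textbf{12} (2002), 1153--1176.

\bibitem{CO} T.~Cie\'slak and W.~S.~O\.za\'nski, \emph{A partial uniqueness result and an asymptotically sharp nonuniqueness result for the Zhikov problem on the torus}, arXiv:2106.13674.

\bibitem{Fan} K.~Fan, \emph{Minimax theorems}, Proc. Nat. Acad. Sci. U.S.A., \textbf{39} (1953), 42--47.

\bibitem{FP} A.~Fannjiang and G.~Papanicolaou, \emph{Diffusion in turbulence}, Probab. Theory Related Fields, \textbf{105} (1996), 279--334.

\bibitem{Fe} W.~Feller, \emph{On boundaries and lateral conditions for the Kolmogorov differential equations}, Ann. of Math., \textbf{65} (1957), 527--570.

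\bibitem{Fi} S.~Fitzpatrick, \emph{Representing monotone operators by convex functions}, Proc. Centre Math. Anal. Austral. Nat. Univ., \textbf{20} (1988), 59--65.

\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, Berlin, 2001.

\bibitem{HK} T.~Horsin and P.~I.~Kogut, \emph{Optimal $L^2$-control problem in coefficients for a linear elliptic equation}, arXiv:1306.2513.

\bibitem{HKW} T.~Horsin, P.~I.~Kogut and O.~Wilk, \emph{Optimal $L^2$-control problem in coefficients for a linear elliptic equation. II. Approximation of solutions and optimality conditions}, arXiv:1510.08671.

\bibitem{Hu} G.~A.~Hunt, \emph{Markoff processes and potentials. II}, Illinois J. Math., \textbf{1} (1957), 316--369.

\bibitem{KS} D.~Kinderlehrer and G.~Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}, Academic Press, New York, 1980.

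\bibitem{KV} D.~Kinzebulatov and R.~Vafadar, \emph{On divergence-free (form-bounded type) drifts}, arXiv:2209.04537.

\bibitem{Mi} G.~J.~Minty, \emph{Monotone (nonlinear) operators in Hilbert space}, Duke Math. J., \textbf{29} (1962), 341--346.

\bibitem{Mo} U.~Mosco, \emph{Composite media and asymptotic Dirichlet forms}, J. Funct. Anal., \textbf{123} (1994), 368--421.

\bibitem{Na} J.~Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math., \textbf{60} (1954), 383--396.

\bibitem{Su} M.~D.~Surnachev, \emph{On the uniqueness of a solution to a stationary convection-diffusion equation with a generalized divergence-free drift}, arXiv:1706.00389.

\bibitem{Tar} L.~Tartar, \emph{The General Theory of Homogenization}, Springer, Berlin, 2009.

\bibitem{Tay} G.~I.~Taylor, \emph{Dispersion of soluble matter in solvent flowing slowly through a tube}, Proc. Roy. Soc. London Ser. A, \textbf{219} (1953), 186--203.

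\bibitem{Zh97} V.~V.~Zhikov, \emph{Diffusion in an incompressible random flow}, Funct. Anal. Appl., \textbf{31} (1997), 156--166.

\bibitem{Zh04} V.~V.~Zhikov, \emph{Remarks on the uniqueness of a solution of the Dirichlet problem for second-order elliptic equations with lower-order terms}, Funct. Anal. Appl., \textbf{38} (2004), 173--183.

\end{thebibliography}

\end{document}
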